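# The Longest Gradient Memory That Momentum Methods Can Afford

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods step along a weighted average of past gradients. The slow state of Hybrid Momentum (HyM) uses weights proportional to the iteration index, so its gradients are on average $(t-1)/3$ steps old. HyM nevertheless converges at the optimal rate $T^{-1/2}$ on smooth convex stochastic problems. We ask whether any choice of weights allows a longer memory, and show that none does. Among all methods with nonnegative gradient weights and average lag at least $\ell(t-1)$, the best worst-case error is $\Theta(T^{-\rho(\ell)})$, where

$$\rho(\ell)=\frac{7-\sqrt{1+16/(1-\ell)}}{4},\qquad \frac13\le \ell\le\frac23 .$$

The optimal rate is thus lost beyond one third, and convergence is lost at two thirds. A combination of two slow states attains this rate at its last iterate. Linear weighting is moreover the only limiting weight profile that keeps the optimal rate at lag one third. In particular, replacing the slow state of HyM by a uniform average costs a polynomial factor for every positive mixing weight.

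## 1 Introduction

A momentum method decides how much weight each past gradient receives. Under an exponential moving average (EMA), the average age of these gradients stays bounded. Xu et al. (2026) proposed HyM, which supplements an EMA-like fast state with the slow state

$$m_t=\frac{2}{t(t+1)}\sum_{i=1}^t i\,g_i .$$

The average lag of $m_t$, meaning the weighted mean of $t-i$, is $(t-1)/3$. They proved that this growing memory is compatible with an $O(T^{-1/2})$ rate for smooth convex objectives. Their experiments also indicate that very old gradients can remain useful.

These results suggest retaining still more history. A uniform average, for instance, has lag $(t-1)/2$, and mixtures of several states offer many other possibilities. It is not clear in advance that the average lag imposes any limit, since it is only one statistic of an arbitrary array of weights.

We show that this statistic determines the best achievable exponent.

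- Theorem 1 gives a lower bound for all nonnegative weights, all step size schedules, and all outputs in the span of the gradients.
- Theorem 2 matches it, up to an absolute constant, with two momentum states.
- Theorem 3 shows that linear weighting is the unique limiting profile with the longest lag compatible with the optimal rate.

**Notation.** The training iterates are $y_t$, the stochastic gradients are $g_t$, and the output after $T$ iterations is $x_T$. Norms are Euclidean and $f^*=\min f$. The error of a method is $\mathbb E[f(x_T)-f^*]$.

## 2 Related work

The closest work is that of Orvieto et al. (2019) on gradient memory with polynomial weights. They prove convex convergence guarantees for weights that grow at least linearly. They also observe that a change of time turns linear memory into the equation $\ddot y+(3/\tau)\dot y+\nabla f(y)=0$ of Su et al. (2016).

The same change of time turns weights $i^p$ into damping $(2p+1)/\tau$. The results of Attouch et al. (2019) and Apidopoulos et al. (2018) on subcritical damping then give the continuous-time rate $t^{-(2p+1)/3}$ for $-1/2<p<1$, which is tight for a nonsmooth objective. The lags $1/3$ and $2/3$ therefore already appear as transitions within this one-parameter family.

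We show that these transitions bind every nonnegative weighting, in discrete time and for smooth objectives. Between them, a single power is not the best choice. At lag $1/2$, the uniform average has continuous-time exponent $1/3$. Our method has exponent $(\sqrt{33}-3)/6\approx0.457$ with exact gradients, and no weighting with that lag does better.

The Schedule-Free method (Defazio et al., 2024) and HyM both use linear weights, and their analyses give sufficient conditions for the optimal rate. Work on delayed gradients treats ages imposed from outside. Arjevani et al. (2020) study a fixed delay. Wu et al. (2022) obtain an order-optimal $O(1/\log t)$ rate for adversarial delays that may grow linearly. In our problem the method distributes its weight as it wishes, subject only to the average. Recent lower bounds for heavy-ball schedules (Ma and Zhang, 2026) and for memory in subspace methods (Kuruzov et al., 2026) concern acceleration.

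Our lower bound uses a resisting oracle (Nemirovski and Yudin, 1983) and smooths a maximum of affine functions, as in Guzmán and Nemirovski (2015). Its gradients are correlated in a way suggested by Popov's frequency-domain criterion; see Lessard et al. (2016) for this viewpoint in optimization. Our upper bound starts from anytime online-to-batch conversion (Cutkosky, 2019) and retains the smoothness term, as Xu et al. (2026) do.

## 3 Momentum Methods with Long Memory

### 3.1 General gradient weights

We consider all methods of the form

$$y_{t+1}=y_t-\eta_t\sum_{i=1}^t w_{t,i}\,g_i,\qquad w_{t,i}\ge0,\quad \sum_{i=1}^t w_{t,i}=1,\quad y_1=0. \tag{1}$$

The weights and the step sizes $\eta_t>0$ are deterministic and may depend on $T$. The output $x_T$ may be any point in the span of $g_1,\dots,g_T$, which permits every form of iterate averaging. Absorbing the total weight into $\eta_t$ puts HyM, Schedule-Free SGD, and nonnegative mixtures of EMAs into this form.

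**Average lag.** We measure time by the accumulated step size $S_t=\sum_{j<t}\eta_j$, so that inserting negligible steps does not make a gradient older. A method has *relative lag at least $\ell$* if

$$\sum_{i=1}^t w_{t,i}(S_t-S_i)\ge \ell S_t\qquad\text{for all }t\le T. \tag{2}$$

For a constant step size, this says that the average lag $\sum_i w_{t,i}(t-i)$ is at least $\ell(t-1)$.

### 3.2 A method with two slow states

For $p>-1$, apply the polynomial-decay averaging of Shamir and Zhang (2013) to the gradients:

$$m^{(p)}_t=\frac{t-1}{t+p}\,m^{(p)}_{t-1}+\frac{p+1}{t+p}\,g_t,\qquad m_0^{(p)}=0. \tag{3}$$

The weights grow asymptotically like $i^p$. The choice $p=1$ is the slow state of HyM, and $p=0$ is the uniform average. The average lag satisfies $\Lambda_t=\frac{t-1}{t+p}(\Lambda_{t-1}+1)$, so it equals $(t-1)/(p+2)$.

> **Algorithm 1: Momentum with two slow states**
>
> **Input:** $r\in(0,1]$, step size $\eta$, horizon $T$. Set $\kappa=(1-r)/2$.
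>
> For $t=1,\dots,T-1$:
> 1. Compute $g_t$ at $y_t$, and update $m_t^{(r)}$ and $m_t^{(-\kappa)}$ by (3).
> 2. Set $\Delta_t=r\,m_t^{(r)}+(1-r)\,m_t^{(-\kappa)}$.
> 3. Set $y_{t+1}=y_t-\eta\Delta_t$.
>
> **Output:** $x_T=y_T$.

**Lag of the combined direction.** The average lag of $\Delta_t$ is exactly $\ell_r(t-1)$, where

$$\ell_r=\frac{r}{2+r}+\frac{2(1-r)}{3+r}=1-\frac{2(1+r)^2}{(2+r)(3+r)}. \tag{4}$$

As $r$ increases from $0$ to $1$, $\ell_r$ decreases from $2/3$ to $1/3$. At $r=1$ the algorithm uses the slow state of HyM alone.

## 4 Why the Limit Is One Third

This section describes the mechanism informally. The proofs do not rely on it.

Suppose that the gradients met at times $s\le\tau$ satisfy

$$\langle v_s,v_\tau\rangle=\tau^{-2}\left(2s/\tau-1\right).$$

Such vectors exist. Gradients from the second half of the history agree with the current gradient, and those from the first half oppose it. Since the inner product is affine in $s$, the effect of a weighting depends only on its average lag.

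At relative lag $\ell$, the direction used at time $s$ has inner product $\tau^{-2}(2(1-\ell)s/\tau-1)$ with $v_\tau$. Integrating over $s$ gives $\langle v_\tau,y_\tau\rangle=\ell/\tau$. The iterate has therefore overshot along $v_\tau$, and convexity leaves room for an objective gap of $\ell/\tau$.

Meanwhile, the objective decreases at speed $(1-2\ell)/\tau^2$. Keeping the gap at $\ell/\tau$ requires speed $\ell/\tau^2$. The method falls behind when $1-2\ell<\ell$, that is, when $\ell>1/3$.

A convex function may be unable to return the planned vector $v_\tau$, because a hyperplane used earlier may lie higher. It then returns an average of the vectors planned so far. This makes the gradients older still, which only slows the method further.

## 5 Convergence Analysis

**Assumption 1.** The objective $f:\mathbb R^d\to\mathbb R$ is convex and $1$-smooth, and has a minimizer $x^*$ with $\|x^*\|\le1$. The dimension is arbitrary.

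**Assumption 2.** We have $g_t=\nabla f(y_t;\xi_t)$ for independent, identically distributed $\xi_t$. At every point, the stochastic gradient is unbiased and has variance at most $\sigma^2$.

For smoothness $L$ and initial distance $D$, replace $\eta_t$ by $L\eta_t$ and $\sigma$ by $\sigma/(LD)$, and multiply the errors by $LD^2$.

The lower bound allows an additive deficit in (2).

**Theorem 1.** *Let $r,\sigma\in[0,1]$ and $b\ge0$. Suppose that a method of the form (1) satisfies*

$$\sum_{i=1}^t w_{t,i}(S_t-S_i)\ge \ell_rS_t-b\qquad\text{for all }t\le T.$$

*Then some problem satisfying Assumptions 1 and 2 has*

$$\mathbb E[f(x_T)-f^*]\ \ge\ c\min_{1\le t\le T}\left\{(1+S_t)^{-r}+\frac{\sigma^2S_t}{T}\right\}, \tag{5}$$

*where $c>0$ depends only on $b$.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $0<\eta\le r/4$ satisfies*

$$\mathbb E[f(y_T)-f^*]\le\frac{8}{(\eta T)^r}+\frac{2\eta\sigma^2}{r}.$$

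With exact gradients, the two theorems identify the rate $(\eta T)^{-r}$ whenever $\eta\le r/4$ and $\eta T\ge1$. With noise, they give the following trade-off.

**Corollary 1.** *Let $\sigma=1$, and let $\mathcal R_T(\ell)$ be the infimum of the worst-case error over all methods with relative lag at least $\ell$. There is an absolute constant $c>0$ such that, for all $T\ge1$ and $\ell\in[1/3,2/3]$,*

$$c\,T^{-\rho(\ell)}\le\mathcal R_T(\ell)\le33\,T^{-\rho(\ell)},\qquad \rho(\ell)=\frac{7-\sqrt{1+16/(1-\ell)}}4 .$$

*For $\ell\in[2/3,1]$, we have $\mathcal R_T(\ell)\ge c$.*

| Relative lag $\ell$ | $1/3$ | $0.4$ | $1/2$ | $0.6$ | $2/3$ |
|---|---|---|---|---|---|
| Exponent $\rho(\ell)$ | $1/2$ | $0.435$ | $0.314$ | $0.149$ | $0$ |

For $\ell<1/3$ the exponent remains $1/2$, by the classical lower bound for stochastic convex optimization (Nemirovski and Yudin, 1983).

We next ask which weightings reach the boundary. Fix the weights $w_{t,i}$ and a positive sequence $(s_t)$, both independent of $T$, and let $\eta_t=\eta s_t$. The method has *profile* $\nu$ if

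$$\nu_t=\sum_{i=1}^t w_{t,i}\,\delta_{S_i/S_t}\qquad(t\ge2)$$

converges weakly to $\nu$ on $[0,1]$. The profile does not depend on $\eta$. Write $M_k=\int z^k\,\nu(dz)$, with $0^k=\infty$ for $k<0$. The limiting relative lag is $\ell=1-M_1$. Linear weights with a constant step size have profile $2z\,dz$, whose moments are $2/(k+2)$.

We say that the method is *polynomially suboptimal* if there are $\rho<1/2$ and $c>0$ such that its worst-case error with $\sigma=1$ is at least $cT^{-\rho}$. This must hold for every $T$, every $\eta\in(0,1]$, and every output rule.

**Theorem 3.** *If a method with profile $\nu$ is not polynomially suboptimal, then $M_{-1}\le2$ and*

$$0\le(k+2)M_k-2\le k(k+1)(1-3\ell)\qquad\text{for all }k\ge1. \tag{6}$$

*In particular, $\ell\le1/3$, and equality forces $\nu(dz)=2z\,dz$.*

Theorem 3 also applies when a fast state keeps the average lag well below one third.

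**Corollary 2.** *Fix the fast decay factor $\mu\in(0,1)$ and mixing weight $\beta\in(0,1)$ of HyM, and replace its slow state by $m_t^{(p)}$. The resulting method is polynomially suboptimal whenever $-1<p<\beta/(2-\beta)$.*

The uniform average therefore fails for every $\beta>0$. Since Xu et al. (2026, Corollary 1) prove the $T^{-1/2}$ rate for $p=1$, their exponent is the smallest one that works for all mixing weights.

## 6 Conclusion

A momentum method can keep the optimal convex rate while its gradients are, on average, one third as old as the run itself. It cannot go further, and the slow state of HyM has the only profile that attains this limit. Beyond it, two slow states achieve the best remaining rate until convergence ends at two thirds.

These are worst-case results in unrestricted dimension for nonnegative scalar weights. They do not cover orthogonalized or adaptively preconditioned updates. The conditions of Theorem 3 are necessary, and we do not claim that they are sufficient.

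## References

- V. Apidopoulos, J.-F. Aujol, and C. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.*, 2018.
- Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- H. Attouch, Z. Chbani, and H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM: COCV*, 2019.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- A. Defazio et al. The road less scheduled. *NeurIPS*, 2024.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
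- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Orvieto, J. Kohler, and A. Lucchi. The role of memory in stochastic optimization. *UAI*, 2019.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR*, 2016.
- X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson. Optimal convergence rates of totally asynchronous optimization. arXiv:2203.04611, 2022.
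- H. Xu, Y. Ren, C. Zhou, Q. Deng, D. Ge, and Y. Ye. Hybrid momentum methods for optimizing deep learning models. arXiv:2610.27674, 2026.

# Appendix

Throughout, $\gamma=(1+r)/2$.

## A Lower bounds via correlated gradients

Set $\tau_t=1+S_t$. We use the following standard facts about the Moreau envelope

$$f(y)=\min_z\{\Phi(z)+\tfrac12\|z-y\|^2\}$$

of a finite convex function $\Phi$. It is convex and $1$-smooth. It has the same minimizers and minimum value as $\Phi$. Finally, $\nabla f(y)=g$ if and only if $g\in\partial\Phi(y-g)$.

### A.1 The planned gradient directions

For $h:(0,1]\to\mathbb R$, define a symmetric kernel by

$$K_h(s,\tau)=\tau^{-1-r}h(s/\tau),\qquad 1\le s\le\tau .$$

Let $h_1(x)=(\gamma+1)x-\gamma$. Call $h$ *admissible* if it is continuously differentiable and nondecreasing, the kernel $K_{h-h_1}$ is positive semidefinite, and

$$C_0:=\sup_{0<x\le1}\{(1+r)h(x)+xh'(x)\}<\infty .$$

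The function $h_1$ is admissible. Every admissible $h$ satisfies $C_0\ge h(1)\ge h_1(1)=1$.

**Lemma A.1.** *If $h$ is admissible, then a finite-dimensional Euclidean space $E_1$ contains vectors $u,v_1,\dots,v_T$ such that $\|u\|\le2$ and*

$$\langle v_i,v_t\rangle=\tau_t^{-1-r}h(\tau_i/\tau_t)\quad(i\le t),\qquad \langle u,v_t\rangle=\tau_t^{-1-r}.$$

*Proof.* Put $N=2(2\gamma+1)$. In $L^2(0,\infty)$, define

$$\tilde v_\tau(x)=\sqrt N\,\mathbf 1_{x\ge\tau}\,x^{-\gamma-1/2}h_1(\tau/x),\qquad u(x)=\sqrt N\,\mathbf 1_{x\ge1}\,x^{-\gamma-1/2}.$$

Direct integration gives

$$\int_0^1z^{2\gamma-1}h_1(z)\,dz=\int_0^1z^{2\gamma}h_1(z)\,dz=\frac1N .$$

For $1\le s\le\tau$, the substitution $x=\tau/z$ therefore yields

$$\langle\tilde v_s,\tilde v_\tau\rangle=N\tau^{-2\gamma}\int_0^1z^{2\gamma-1}h_1(z)\,h_1(zs/\tau)\,dz=\tau^{-2\gamma}h_1(s/\tau).$$

The same substitution gives $\langle u,\tilde v_\tau\rangle=\tau^{-2\gamma}$. Also $\|u\|^2=2+1/\gamma\le4$.

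In an orthogonal summand, choose vectors with Gram matrix $(K_{h-h_1}(\tau_i,\tau_t))_{i,t}$. Add them to the vectors $\tilde v_{\tau_t}$ to obtain $v_t$, and let $E_1$ be the span of $u,v_1,\dots,v_T$. ∎

### A.2 A lower bound for a general correlation function

**Proposition A.1.** *Let $r,\sigma\in[0,1]$ and let $h$ be admissible. Suppose that a nondecreasing function $H:[0,1]\to\mathbb R$ and a constant $B\ge0$ satisfy*

$$\sum_{i=1}^j w_{j,i}\,h(\tau_i/\tau)\le H(\tau_j/\tau)+\frac B\tau\qquad(j<T,\ \tau\ge\tau_j), \tag{7}$$

$$a:=-\int_0^1H(x)\,dx>0,\qquad H(1)\le ra. \tag{8}$$

*Set $C_1=B+C_0$ and $C_2=C_1+B+|H(0)|$. Then some problem satisfying Assumptions 1 and 2 obeys (5) with*

$$c=\frac{\min\{a/7,\,1/8\}}{4(1+4C_2^2)} .$$

*Proof.* *Construction of the hyperplanes.* Take the vectors of Lemma A.1, and let

$$\phi_t=a\tau_t^{-r}+C_1\tau_t^{-1-r}.$$

Starting from $y_1=0\in E_1$, define successively

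$$\lambda_t(y)=\phi_t+\langle v_t,y-y_t\rangle,\qquad F_t=\max_{i\le t}\lambda_i,$$

$$\hat y_t=\arg\min_y\{F_t(y)+\tfrac12\|y-y_t\|^2\},\qquad g_t=y_t-\hat y_t,$$

and obtain $y_{t+1}$ from (1). Then $g_t\in\partial F_t(\hat y_t)\subset\operatorname{conv}\{v_1,\dots,v_t\}$. Since $h$ is nondecreasing,

$$\langle v_t,g_i\rangle\le\tau_t^{-1-r}h(\tau_i/\tau_t)\qquad(i\le t). \tag{9}$$

Let $s\le t$ and $x=\tau_s/\tau_t$. By (1), (9), and (7),

$$\begin{aligned}\langle v_t,y_s-y_t\rangle&\le\tau_t^{-1-r}\sum_{j=s}^{t-1}\eta_j\left(H(\tau_j/\tau_t)+\frac B{\tau_t}\right)\\&\le\tau_t^{-r}\int_x^1H(z)\,dz+B\tau_t^{-1-r}(1-x).\end{aligned} \tag{10}$$

The last step bounds a left Riemann sum of a nondecreasing function by its integral.

*Consistency with earlier gradients.* By (8) and convexity of $x^{-r}$,

$$\int_x^1H(z)\,dz\le ra(1-x)\le a(x^{-r}-1).$$

Also $1-x\le x^{-1-r}-1$. Hence (10) gives

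$$\langle v_t,y_s-y_t\rangle\le a(\tau_s^{-r}-\tau_t^{-r})+B(\tau_s^{-1-r}-\tau_t^{-1-r}). \tag{11}$$

For $i\le s$, differentiating $\tau^{-1-r}h(\tau_i/\tau)$ with respect to $\tau$ shows that

$$\langle v_s-v_t,v_i\rangle\le C_0\int_{\tau_s}^{\tau_t}\tau^{-2-r}d\tau\le C_0(\tau_s^{-1-r}-\tau_t^{-1-r}).$$

The same bound holds with $g_s$ in place of $v_i$, because $g_s$ is a convex combination of these vectors. Together with (11) and $C_1=B+C_0$, this gives

$$\lambda_t(\hat y_s)-\lambda_s(\hat y_s)=\phi_t-\phi_s+\langle v_t,y_s-y_t\rangle+\langle v_s-v_t,g_s\rangle\le0 .$$

Thus $F:=F_T$ is at least $F_s$ everywhere and equals $F_s$ at $\hat y_s$. It follows that $g_s\in\partial F(\hat y_s)$. Moreover, (9) and $C_1\ge h(1)$ give

$$F(\hat y_t)\ge\lambda_t(\hat y_t)=\phi_t-\langle v_t,g_t\rangle\ge a\tau_t^{-r}. \tag{12}$$

*A point with nonpositive value.* We have $\int_{1/\tau_t}^1H(z)\,dz\le-a+|H(0)|/\tau_t$. Applying (10) with $s=1$ therefore yields

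$$\lambda_t(-C_2u)\le\phi_t-C_2\tau_t^{-1-r}-a\tau_t^{-r}+(|H(0)|+B)\tau_t^{-1-r}=0 .$$

Consequently $F(-C_2u)\le0$.

*Noise.* Let $E_2=\mathbb R^{T^2}$ and $\varepsilon=\sigma/(2\sqrt T)$. Draw each $\xi_t$ independently and uniformly from the vectors $\pm\sigma e_j$ in $E_2$. With probability at least $1/2$, the $T$ sampled coordinates are distinct. Call this event $\mathcal A$.

Run (1) in $E_2$ from $y_1'=0$ with gradients $d_t+\xi_t$, where $d_t$ is the gradient at $y_t'$ of the Moreau envelope of $\varepsilon\|\cdot\|$. Then $\|d_t\|\le\varepsilon$, and $d_t$ is a subgradient of $\varepsilon\|\cdot\|$ at $\hat y_t'=y_t'-d_t$.

Unrolling (1) gives $y_t'=-\sum_{i<t}W_{t,i}(d_i+\xi_i)$, where $W_{t,i}\ge0$ and $\sum_iW_{t,i}=S_t$. On $\mathcal A$, orthogonality and Cauchy–Schwarz imply

$$\|y_t'\|\ge\frac{\sigma S_t}{\sqrt T}-\varepsilon S_t=\varepsilon S_t,\qquad \|\hat y_t'\|\ge\varepsilon(S_t-1)_+ . \tag{13}$$

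*Arbitrary outputs.* Define

$$\delta=\min\Big\{1,\ \min_{t\le T}\big[a\tau_t^{-r}+\varepsilon^2(S_t-1)_+\big]\Big\}.$$

On $E_1\oplus E_2\oplus\mathbb R$, let $f$ be the Moreau envelope of

$$\Phi(y,y',z)=\max\{F(y)+\varepsilon\|y'\|,\ \delta(1-z),\ 0\}.$$

Its minimum is zero and is attained at $(-C_2u,0,1)$. Use the stochastic objective obtained by adding $\langle\xi,y'\rangle$ to $f$.

On $\mathcal A$, inequalities (12) and (13) show that the first term of $\Phi$ attains the maximum at each point $(\hat y_t,\hat y_t',0)$. Therefore $(g_t,d_t,0)$ is a subgradient of $\Phi$ there, and

$$\nabla f(y_t,y_t',0)=(g_t,d_t,0).$$

By induction, the run on $f$ is exactly $(y_t,y_t',0)$. All its gradients have last coordinate zero, and so does its output. Hence, on $\mathcal A$,

$$f(x_T)\ge\min_z\{\delta(1-z)+z^2/2\}=\delta-\delta^2/2\ge\delta/2 .$$

Since $f\ge0$, we obtain $\mathbb Ef(x_T)\ge\delta/4$.

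*Conclusion.* If $S_t\ge2$, then $\varepsilon^2(S_t-1)\ge\sigma^2S_t/(8T)$. If $S_t<2$, then $\tau_t^{-r}+\sigma^2S_t/T\le7\tau_t^{-r}$. The minimum in (5) is at most one, as $t=1$ shows. Thus $\delta$ is at least $\min\{a/7,1/8\}$ times that minimum.

Finally, put $R^2=1+4C_2^2$. Replace $f$ by $R^{-2}f(R\,\cdot)$ and $\xi_t$ by $\xi_t/R$. This divides all iterates by $R$ and all values by $R^2$, and the resulting problem satisfies both assumptions. ∎

### A.3 The lower bound for a given average lag

*Proof of Theorem 1.* The hypothesis implies

$$\sum_iw_{j,i}\tau_i\le(1-\ell_r)\tau_j+1+b .$$

Take $h=h_1$. Since $h_1$ is affine with slope $\gamma+1\le2$, condition (7) holds with $B=2(1+b)$ and

$$H(x)=(\gamma+1)(1-\ell_r)x-\gamma=\frac{(1+r)^2}{2+r}\,x-\frac{1+r}2 .$$

For this function,

$$a=\frac{1+r}{2(2+r)}\ge\frac14,\qquad H(1)=\frac{r(1+r)}{2(2+r)}=ra .$$

Proposition A.1 applies. Its constant is bounded below in terms of $b$ alone, because $C_0\le4$ and $|H(0)|\le1$. ∎

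## B Convergence of the method with two slow states

### B.1 The last iterate

*Proof of Theorem 2.* Write $q_t=m_t^{(-\kappa)}$, $Q_t^2=\mathbb E\|q_t\|^2$, and $\nabla_t=\nabla f(y_t)$. All second moments are finite by induction. Note that $\gamma=1-\kappa=r+\kappa$ and $r=1-2\kappa$. Recurrence (3) reads

$$(t-\kappa)q_t=(t-1)q_{t-1}+\gamma g_t. \tag{14}$$

*Auxiliary sequence.* Let $z_1=0$ and $z_{t+1}=y_{t+1}+\frac tr(y_{t+1}-y_t)$. With $\Delta_0=0$,

$$z_{t+1}-z_t=-\frac\eta r\big[(t+r)\Delta_t-(t-1)\Delta_{t-1}\big].$$

By (3) and (14), the bracket equals

$$\begin{aligned}r(1+r)g_t+(1-r)\gamma(g_t+q_t)&=2\gamma(\gamma g_t+\kappa q_t)\\&=2\gamma\big[tq_t-(t-1)q_{t-1}\big].\end{aligned}$$

Summing gives

$$z_t=-\frac{2\gamma\eta}{r}(t-1)q_{t-1}. \tag{15}$$

*Online-to-batch conversion.* Define $A_0=0$, $A_1=1$, and $A_{t+1}=(1+r/t)A_t$ for $t\ge1$. The increments $\alpha_t=A_t-A_{t-1}$ satisfy

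$$\alpha_t(t-2\kappa)=rA_t=\alpha_{t+1}t. \tag{16}$$

In particular, $A_{t-1}(y_t-y_{t-1})=\alpha_t(z_t-y_t)$, where both sides vanish at $t=1$. Convexity and smoothness give

$$f(y_t)-f(y_{t-1})\le\langle\nabla_t,y_t-y_{t-1}\rangle,\qquad f(y_t)-f^*\le\langle\nabla_t,y_t-x^*\rangle-\tfrac12\|\nabla_t\|^2 .$$

Multiply these by $A_{t-1}$ and $\alpha_t$, respectively, and sum over $t\le n$. With $G_n=\mathbb E[f(y_n)-f^*]$, we get

$$A_nG_n\le\sum_{t\le n}\alpha_t\,\mathbb E\big[\langle\nabla_t,z_t\rangle-\langle\nabla_t,x^*\rangle-\tfrac12\|\nabla_t\|^2\big]. \tag{17}$$

*The term involving $z_t$.* The vector $z_t$ is determined before $g_t$ is sampled. Using (15) and squaring (14),

$$\mathbb E\langle\nabla_t,z_t\rangle=\mathbb E\langle g_t,z_t\rangle=-\frac\eta r\big[(t-\kappa)^2Q_t^2-(t-1)^2Q_{t-1}^2-\gamma^2\mathbb E\|g_t\|^2\big].$$

Since $(t-\kappa)^2\ge t(t-2\kappa)$, equation (16) gives $\alpha_t(t-\kappa)^2\ge\alpha_{t+1}t^2=rtA_t$. The terms in $Q_t$ therefore telescope. Using $\mathbb E\|g_t\|^2\le\mathbb E\|\nabla_t\|^2+\sigma^2$ and $\eta\gamma^2/r\le1/4$ in (17), we obtain

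$$A_nG_n+\eta nA_nQ_n^2\le\frac{\eta\sigma^2}rA_n+\sum_{t\le n}\alpha_t\,\mathbb E\big[-\langle\nabla_t,x^*\rangle-\tfrac14\|\nabla_t\|^2\big]. \tag{18}$$

*The term involving $x^*$.* Each bracket in (18) is at most $\|x^*\|^2\le1$. This proves the theorem when $\eta T<1$. Assume from now on that $T\ge t_0:=\lceil1/\eta\rceil$. The indices $t\le t_0$ contribute at most $A_{t_0}$ to the sum.

For the remaining indices, (14) and (16) give

$$\gamma\alpha_tg_t=rA_tq_t-rA_{t-1}q_{t-1}+\kappa\alpha_tq_t .$$

Hence, for $t_0<n\le T$,

$$-\gamma\sum_{t=t_0+1}^n\alpha_t\,\mathbb E\langle\nabla_t,x^*\rangle\le rA_nQ_n+rA_{t_0}Q_{t_0}+\kappa\sum_{t=t_0+1}^n\alpha_tQ_t. \tag{19}$$

Set $V=\max_{t\le T}\eta tA_tQ_t^2$ and $\pi_t=\sqrt{A_t/t}$, so that $A_tQ_t\le\sqrt{V/\eta}\,\pi_t$. For $t\ge2$,

$$\frac{\pi_{t-1}}{\pi_t}=\sqrt{\frac t{t-2\kappa}}\ge\frac t{t-\kappa},\qquad \frac{\alpha_t}{A_t}=\frac r{t-2\kappa}\le\frac\gamma{t-\kappa}.$$

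The second inequality follows from $\gamma(t-2\kappa)-r(t-\kappa)=\kappa(t-1)$. Together they imply

$$\kappa\alpha_tQ_t\le\gamma\sqrt{V/\eta}\,(\pi_{t-1}-\pi_t).$$

Since $r\le\gamma$, the right side of (19) is at most $2\gamma\sqrt{V/\eta}\,\pi_{t_0}\le2\gamma\sqrt{VA_{t_0}}$.

*Conclusion.* Using $2\sqrt{VA_{t_0}}\le V/2+2A_{t_0}$ in (18), we find for every $n\le T$ that

$$A_nG_n+\eta nA_nQ_n^2\le U+\frac V2,\qquad U:=\frac{\eta\sigma^2}rA_T+3A_{t_0}.$$

Maximizing over $n$ gives $V\le2U$, and then $A_TG_T\le2U$. Bernoulli's inequality $1+r/t\ge(1+1/t)^r$ and the bound $t_0\le5/(4\eta)$ yield

$$\frac{A_{t_0}}{A_T}\le\left(\frac{t_0}T\right)^r\le\frac54(\eta T)^{-r}.$$

Thus $G_T\le8(\eta T)^{-r}+2\eta\sigma^2/r$. ∎

### B.2 The optimal exponent

*Proof of Corollary 1.* Choose $r\in[0,1]$ with $\ell_r=\ell$, and set $\rho=r/(1+r)$. Equation (4) becomes

$$(2-\rho)(3-2\rho)=\frac2{1-\ell},$$

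whose root in $[0,1/2]$ is $\rho(\ell)$. Considering separately $S\le T^{1/(1+r)}$ and $S>T^{1/(1+r)}$ shows that

$$(1+S)^{-r}+S/T\ge\tfrac12T^{-\rho}\qquad(S\ge0). \tag{20}$$

The lower bound follows from Theorem 1. Its case $r=0$ covers all $\ell\ge2/3$.

For $r>0$, apply Theorem 2 with $\eta=(r/4)T^{-\rho}$. Since $(4/r)^r\le4$, the error is at most $33T^{-\rho}$. For $r=0$, put all weight on $g_1$ and output $y_1$, whose error is at most $1/2$. ∎

## C Limiting weight profiles

### C.1 A family of admissible functions

For $k>-\gamma$ with $k\ne0$, define

$$h_k(x)=\frac{(\gamma+k)x^k-\gamma}k .$$

This agrees with the earlier definition when $k=1$.

**Lemma C.1.** *The function $h_1+Nh_k$ is admissible for every $N\ge0$. If $k\ge1$, then $(k+1)h_1-h_k$ is also admissible.*

*Proof.* We can write $K_{h_k}(s,\tau)=(s\tau)^{-\gamma}R_k(\log s-\log\tau)$, where

$$R_k(x)=\frac{(\gamma+k)e^{-(\gamma+k)|x|}-\gamma e^{-\gamma|x|}}k .$$

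Its Fourier transform is

$$\widehat R_k(\omega)=\frac{2(2\gamma+k)\,\omega^2}{(\gamma^2+\omega^2)\big((\gamma+k)^2+\omega^2\big)}\ge0 .$$

Hence $K_{h_k}$ is positive semidefinite. For $k\ge1$ we have $\widehat R_k\le k\widehat R_1$, so $K_{kh_1-h_k}$ is positive semidefinite as well.

Next, $h_k'(x)=(\gamma+k)x^{k-1}>0$, and

$$(1+r)h_k(x)+xh_k'(x)=\frac{(\gamma+k)(2\gamma+k)x^k-2\gamma^2}k$$

is nondecreasing, so it is bounded above on $(0,1]$. This proves the first claim.

For $k\ge1$, the function $(k+1)h_1-h_k$ is continuously differentiable on $[0,1]$. Its derivative is at least $(k+1)(\gamma+1)-(\gamma+k)>0$. This proves the second claim. ∎

### C.2 Extremality of linear weights

For nondecreasing $h$, put $h(0)=h(0+)\in[-\infty,\infty)$ and define

$$J_r(h)=\int\left[h(z)+r\int_0^1h(xz)\,dx\right]\nu(dz).$$

**Lemma C.2.** *If $J_r(h)<0$ for some $r\in(0,1)$ and some admissible $h$, then a method with profile $\nu$ is polynomially suboptimal.*

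*Proof.* For $\epsilon\in(0,1)$, let $\tilde h(x)=h(\max\{x,\epsilon\})$. This function is nondecreasing, dominates $h$, and has a finite Lipschitz constant $C$. Define

$$H(x)=\int\tilde h(xz)\,\nu(dz)+\epsilon .$$

By monotone convergence, we can fix $\epsilon$ so small that $H(1)+r\int_0^1H<0$. Since $H$ is nondecreasing, $\int_0^1H\le H(1)$, and (8) follows.

The functions $z\mapsto\tilde h(xz)$, for $x\in[0,1]$, are uniformly bounded and uniformly Lipschitz. Weak convergence therefore gives an index $j_0\ge2$ such that

$$\int\tilde h(xz)\,\nu_j(dz)\le H(x)\qquad(j\ge j_0,\ x\in[0,1]).$$

Let $j\ge j_0$ and $\tau\ge\tau_j$. For $i\le j$,

$$\left|\frac{\tau_i}\tau-\frac{\tau_j}\tau\frac{S_i}{S_j}\right|\le\frac1\tau .$$

Hence the left side of (7) is at most $H(\tau_j/\tau)+C/\tau$.

For $j<j_0$, it is at most $\tilde h(0)+C\tau_j/\tau$. Here $\tilde h(0)\le H(\tau_j/\tau)$, and $\eta\le1$ gives $\tau_j\le1+\sum_{i<j_0}s_i$.

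Thus (7) holds with $B=C(1+\sum_{i<j_0}s_i)$, which does not depend on $T$ or $\eta$. Proposition A.1 and (20) give an error of at least a positive constant times $T^{-r/(1+r)}$. ∎

*Proof of Theorem 3.* Fix $k>-1$ with $k\ne0$. For $r$ close to one, we have $k>-\gamma$ and

$$J_r(h_k)=\frac1k\left[(\gamma+k)\Big(1+\frac r{k+1}\Big)M_k-\gamma(1+r)\right].$$

As $r\uparrow1$, this tends to

$$I_k:=\frac{(k+2)M_k-2}k,$$

with value $-\infty$ when $k<0$ and $M_k=\infty$. Note that $I_1=1-3\ell$.

Suppose that the method is not polynomially suboptimal. Apply Lemma C.2 to the functions in Lemma C.1 and let $r\uparrow1$. This gives $I_1+NI_k\ge0$ for all $N>0$, and hence $I_k\ge0$. For $k\ge1$ it also gives $I_k\le(k+1)I_1$. These inequalities are (6).

For $-1<k<0$, the inequality $I_k\ge0$ says that $M_k\le2/(k+2)$. Letting $k\downarrow-1$ proves $M_{-1}\le2$ by monotone convergence.

Finally, $I_1\ge0$ says that $\ell\le1/3$. If equality holds, then (6) gives $M_k=2/(k+2)$ for every positive integer $k$. A probability measure on $[0,1]$ is determined by its moments, so $\nu(dz)=2z\,dz$. ∎

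### C.3 Changing the slow state of HyM

*Proof of Corollary 2.* The modified direction is

$$\beta\,\frac{t+1}{2t}\,\frac{1-\mu^t}{1-\mu}\,m_t^{(p)}+(1-\beta)\sum_{i=1}^t\frac it\,\mu^{t-i}g_i .$$

The total weights of the two terms converge to $\beta/[2(1-\mu)]$ and $(1-\beta)/(1-\mu)$. Their sum $s_t$ thus has a positive limit, so $S_i/S_t-i/t\to0$ uniformly in $i\le t$. The limiting share of the slow state is $\theta=\beta/(2-\beta)$.

For $z\in(0,1)$, the state $m_t^{(p)}$ assigns to its first $\lfloor zt\rfloor$ gradients the weight

$$\prod_{j=\lfloor zt\rfloor+1}^t\frac{j-1}{j+p}\longrightarrow z^{p+1}.$$

The weight that the fast state assigns to them tends to zero. The profile is therefore

$$\nu=(1-\theta)\delta_1+\theta(p+1)z^p\,dz .$$

We have $M_{-1}=\infty$ for $p\le0$, and $M_{-1}=1+\theta/p$ for $p>0$. Hence $M_{-1}>2$ whenever $p<\theta$, and Theorem 3 proves the claim. ∎
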